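\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}

\begin{document}

\title{Swinging without braking\\ \Large Limits on the work needed to keep a balanced swing going}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koshkin and Jovanovic designed torque controls that sustain oscillations of a damped seated swing, and asked for a quantitative account of control efficiency. We give one for their nonlinear balanced model, assuming that the swing is underdamped and does not go over the top. The cost is mechanical work, and energy absorbed in braking the body is lost. At each amplitude, three speeds of unforced pendulums determine a deficit $\Delta$. If $\Delta>0$, every motion with bounded velocities that reaches this amplitude on each half-swing loses, on average, at least $\Delta^2/(8\e(1+\e))$ per half-swing to braking. Here $\e$ is the ratio of the moments of inertia. The bound is sharp within a factor of $4$, and within $1+c^2$ when the dimensionless damping $c$ is at most $1/4$. If $\Delta<0$, a smooth static feedback that never brakes produces a locally exponentially stable limit cycle of this amplitude. For small amplitudes the resulting damping threshold is explicit, and as $\e\to0$ it is $8/\pi$ times the threshold for harmonic motions. We also find the least total work asymptotically for small $c$ and $\e$. The constructions assume no preset limits on the torque or the body angle.
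\medskip

\textbf{Keywords}: playground swing, reaction wheel pendulum, negative work, performance limit, limit cycle, static state feedback
\medskip

\textbf{MSC}: 70Q05 70K05 34C15 93D15
\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how little work is needed to keep a playground swing going. We use the Case--Swanson model of a seated swinger \cite{CS} in the form studied by Koshkin and Jovanovic \cite{KJ}, with damping at the pivot and the torque in the lower joint as the control. They constructed two feedback laws for the balanced swing, whose equations are those of the damped reaction wheel pendulum. They left efficiency open, mentioning the heuristic, based on \cite{WRR}, that minimizing energy under a lower bound on the amplitude might call for instant rotations at the turning points.

A motor at the pivot would only have to replace the energy lost to friction. A swinger, however, can push the swing only by spinning the body, and this spin must later be reversed. Unless the swing itself catches up with the body, the joint has to brake, and muscles or motors without regeneration do not get that energy back. We therefore ask three questions:
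\begin{enumerate}
\item When can a given amplitude be sustained with no braking at all?
\item When it cannot, how much braking is unavoidable?
\item Can a smooth static feedback approach these limits on a stable limit cycle?
\end{enumerate}
We answer them for the underdamped balanced swing, at every ratio of inertias and every amplitude below $\pi$. The first answer is exact apart from a borderline case, the second is exact up to a small factor, and the stability in the third is local.

Earlier work on optimal swinging mostly concerns time or growth of the amplitude in the standing position \cite{LF,PK}, in \cite{BDM} under a bound on power. Controls for a seated swinger with friction and bounded torques are designed in \cite{KF}, and amplitude optimization with friction is studied in \cite{Gol}. Feedback that injects energy into the frictionless Acrobot is constructed in \cite{MMW}. We are not aware of previous lower bounds on the braking work of a seated swinger.

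Several of our ingredients come from other subjects. Positive work is a standard cost in biomechanics, where its minimizers are known to involve impulses and inactive phases \cite{SR,Ber}. A joint that never brakes is the time reversal of a Lanchester damper \cite{DH} with an adjustable coefficient. The idea that switching at an extremum of an oscillation outperforms a linear damper is known from synchronized switch damping \cite{RGAC}, and our maneuver is a mechanical relative of it. Stabilization is by the standard method of transverse linearization \cite{SFG}. The main new step is an inequality for the nonlinear swing that needs neither periodicity nor a small parameter, and that this maneuver nearly saturates.
\medskip

In Section ``Balanced swing: work and naive controls'' we define the cost and test harmonic motions and instant rotations against it. In Section ``Coast, hold, kick: the speed deficit'' we describe a better maneuver and the quantity $\Delta$ by which it falls short. In Section ``From the deficit to unavoidable braking'' we prove the lower bound, and in Section ``Imposing an efficient limit cycle'' we construct the matching feedback. Section ``Least work for light damping'' treats the total work. Limitations are discussed in Conclusions.

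\section{Balanced swing: work and naive controls}

\subsection{Equations of motion}

Let $\phi$ be the angle of the swing with the vertical, and $\theta$ the angle of the body with the swing. The balanced model of \cite{KJ} is
\[
(I_1+I_2)\ddot\phi+I_2\ddot\theta+\alpha\dot\phi+Mgl_1\sin\phi=0,\qquad
I_2(\ddot\phi+\ddot\theta)=u-\beta\dot\theta .
\]
We measure time in units of $1/\omega$, where $\omega^2=Mgl_1/I_1$, and torque and energy in units of $Mgl_1$. Let $\tau$ be the net torque $u-\beta\dot\theta$ in these units, and put
\[
\e:=\frac{I_2}{I_1},\qquad m:=1+\e,\qquad c:=\frac{\alpha}{I_1\omega}.
\]
Throughout the paper $\e>0$ and $0<c<2$. In terms of the velocities $v:=\dot\phi$, $w:=\dot\phi+\dot\theta$ and $r:=\dot\theta=w-v$ the equations become
\begin{equation}\label{sys}
\dot v=-cv-\sin\phi-\tau,\qquad \e\dot w=\tau .
\end{equation}
The angular momentum $L:=v+\e w$ satisfies
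\begin{equation}\label{L}
\dot L=-cv-\sin\phi,\qquad r=mw-L,\qquad mv=L-\e r .
\end{equation}
For the energy we have
\begin{equation}\label{E}
E=\frac{L^2+\e r^2}{2m}+1-\cos\phi,\qquad \dot E=\tau r-cv^2 .
\end{equation}

\subsection{The cost of swinging}

A \textbf{\textit{swinging motion}} is a solution of \eqref{sys} with locally integrable $\tau$, bounded $v,w$ and $|\phi|<\pi$, together with times $t_0<t_1<\dots\to\infty$ such that
\[
\phi(t_j)=0,\qquad (-1)^j\phi\ge0\ \text{ on }[t_{j-1},t_j],\qquad
A_j:=\max_{[t_{j-1},t_j]}|\phi|>0 .
\]
These intervals are its \textbf{\textit{half-swings}}. The motion has amplitude at least $\Phi$ if all $A_j\ge\Phi$. It may be chaotic, it may reverse direction many times within a half-swing, and $\theta$ may be unbounded.

Write $x_\pm:=\max(\pm x,0)$. The \textbf{\textit{work}} and the \textbf{\textit{braking}} per half-swing are
\[
P:=\liminf_{n\to\infty}\frac1n\int_{t_0}^{t_n}(\tau r)_+\,dt,\qquad
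B:=\liminf_{n\to\infty}\frac1n\int_{t_0}^{t_n}(\tau r)_-\,dt .
\]
Their infima over motions of amplitude at least $\Phi$ are denoted $P_*(\Phi)$ and $B_*(\Phi)$. A motion is \textbf{\textit{brake-free}} if $\tau r\ge0$ almost everywhere.

\begin{remark}
We use the net torque because energy is lost whether it is the motor or the friction in the lower joint that does the braking. The positive work of the motor is at least $P$ for every $\beta\ge0$, and equals $P$ for $\beta=0$.
\end{remark}

\subsection{Harmonic motions}

For the linearized swing, the control in \cite[Theorem 3]{KJ} gives a harmonic steady state of some frequency $\Omega$. Then $\tau$ and $r$ are sinusoids whose product has positive mean by \eqref{E}. The product is nonnegative only if they are in phase, that is, if $\dot w=q(w-v)$ with $q>0$. Substituting this into the linearization of \eqref{sys} gives
\[
c=\frac{\e q\,\Omega^2}{q^2+\Omega^2},\qquad y:=\frac1{\Omega^2}=1+\frac{\e q^2}{q^2+\Omega^2}.
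\]
Hence $c^2=(y-1)(m-y)/y$, which is largest at $y=\sqrt m$. Brake-free harmonic motions therefore exist exactly when
\begin{equation}\label{harm}
c\le\sqrt{1+\e}-1 .
\end{equation}

\subsection{Rotation at the turning points}

Suppose the swinger is at rest at a turning point, so that $E<2$, and turns the body through an angle $\vartheta$ in time $T$. At some moment $|r|\ge\vartheta/T$. By \eqref{E}, this takes positive work at least $\e\vartheta^2/(2mT^2)-2$. For our cost, instant rotations are infinitely expensive.

\section{Coast, hold, kick: the speed deficit}

When $\tau=0$, the velocity of the swing as a function of $\phi$ solves
\begin{equation}\label{free}
\psi\psi'=-c\psi-\sin\phi .
\end{equation}
Fix $A\in(0,\pi)$. The \textbf{\textit{descent curve}} $f$ on $[-A,0]$ is the velocity after release from rest at $-A$. The \textbf{\textit{ascent curve}} $k$ on $[0,A]$ is the velocity needed to coast up to $A$. Both solve \eqref{free}. Let $W=f(p)$ be the maximum of $f$. The \textbf{\textit{holding curve}} $h$ on $[p,0]$ describes the motion with the joint locked:
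\begin{equation}\label{hold}
mhh'=-ch-\sin\phi,\qquad h(p)=W .
\end{equation}
Put $U:=k(0)$ and $H:=h(0)$.

Consider the following maneuver. Leave $-A$ with the body spinning at $w=W$, and coast. At $\phi=p$ the swing catches up with the body, so the joint can be locked at no cost. Hold it to the bottom, where $L=mH$. Then kick the body to $w=-W$, ready for the return. The kick starts from $r=0$, so it does only positive work, and it leaves the swing with the speed $mH+\e W$. This falls short of the speed needed to reach $A$ by the \textbf{\textit{deficit}}
\begin{equation}\label{def}
\Delta(A):=U-mH-\e W .
\end{equation}

\begin{lemma}\label{curves}
\textup{(a)} The curve $f$ is positive on $(-A,0]$. Its maximum point $p$ is unique, lies in $(-\pi/2,0)$, and satisfies $\sin p=-cW$. On $[p,0]$ we have $h\ge f$ and $cf+\sin\phi\ge0$, so $f$ and $h$ are nonincreasing there.

\textup{(b)} With $s(\phi):=\sqrt{2(\cos\phi-\cos A)}$ we have $s-c\pi\le f\le s\le2$ and $s\le k\le s+c(A-\phi)$.

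\textup{(c)} Both $W$ and $\Delta/W$ increase strictly with $A$. As $A\to0$, the ratio $\Delta/W$ tends to
\begin{equation}\label{D0}
\Delta_0:=e^{2\gamma\cot\gamma}-\e-m\,e^{-(\pi-2\gamma_1)\cot\gamma_1},\qquad
\gamma:=\arccos\frac c2,\quad \gamma_1:=\arccos\frac{c}{2\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
(a) During the descent $v$ cannot return to zero while $\phi<0$. The origin is a focus because $c<2$, so the bottom is reached with positive speed. The quantity $G:=cv+\sin\phi=-\dot v$ is negative at the start and positive at the bottom, and $\frac d{dt}(e^{ct}G)=e^{ct}v\cos\phi$. Hence $G$ vanishes exactly once, at a point $p>-\pi/2$. Beyond it $mf'\le f'=-c-\sin\phi/f$, so $f$ is a subsolution of \eqref{hold} and $f\le h$.

(b) Integrating \eqref{free} gives $f\le s\le 2$ and $k\ge s$. Substituting back gives $f'\ge s'-c$ and $k'\ge s'-c$, and we integrate once more.

(c) Different descent curves do not meet, so $W$ increases. In the variables $X=2\sin(\phi/2)/W$ and $Y=\text{speed}/W$, the three curves satisfy
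\[
\mu Y\frac{dY}{dX}=-X-\frac{cY}{\sqrt{1-W^2X^2/4}},
\]
with $\mu=1$ for $f,k$ and $\mu=m$ for $h$. Compare two curves $Y_1,Y_2$ of the same kind, for amplitudes $A_1<A_2$. The second has the larger damping coefficient, so
\begin{equation}\label{cmp}
(Y_2^2-Y_1^2)'<0\quad\text{wherever } Y_2\ge Y_1,\ Y_2>0,\ X\ne0 .
\end{equation}
Let $X_i$ be the scaled amplitudes. If $X_2\le X_1$, then \eqref{cmp} gives $Y_2<Y_1$ on $(-X_2,0)$ for the descent curves. This is impossible, since both have maximum $1$. So $X_2>X_1$. Following the ascent curves backward from $X_1$ and using \eqref{cmp}, we get $U_2/W_2>U_1/W_1$.

A holding curve starts at height $1$ from $X=-c/\cos(p/2)$, and this point moves left as $W$ grows. Thus $Y_2\le1=Y_1$ where the first holding curve starts, and \eqref{cmp} gives $H_2/W_2\le H_1/W_1$. Therefore $\Delta/W$ increases strictly.

As $A\to0$ we have $W\to0$, and the scaled peak tends to $(-c,1)$. By continuous dependence, $U/W$ and $H/W$ tend to their values for the linear oscillator. When launched from the bottom with unit speed, it has the velocity $e^{-t\cos\gamma}\sin(\gamma-t\sin\gamma)/\sin\gamma$. Its return speed peaks at $t\sin\gamma=2\gamma$ with the value $e^{-2\gamma\cot\gamma}$, and equals $e^{-\pi\cot\gamma}$ at the bottom. So $U/W\to e^{2\gamma\cot\gamma}$. Locking the joint replaces $c$ by $c/\sqrt m$ after a change of time scale, so $H/W\to e^{-(\pi-2\gamma_1)\cot\gamma_1}$.
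\end{proof}

\section{From the deficit to unavoidable braking}

The deficit was defined by one particular maneuver. We now show that every swinging motion has to pay for it.

\begin{theorem}\label{lower}
For every swinging motion there is a constant $C$ such that, for all $n$,
\begin{equation}\label{main}
\sum_{j=1}^n\Delta(A_j)\le\Big(8\e m\,n\int_{t_0}^{t_{n+1}}(\tau r)_-\,dt\Big)^{1/2}+C .
\end{equation}
In particular, $B_*(\Phi)\ge\Delta(\Phi)_+^2/(8\e m)$. If $\Delta_0\ge0$, every brake-free swinging motion has $A_j\to0$.
\end{theorem}

We need two lemmas. The first compares the motion with the free curves. Reversing all signs preserves \eqref{sys}, so it suffices to consider odd $j$, for which $\phi\le0$.

\begin{lemma}\label{speed}
On a half-swing with $\phi\le0$ and amplitude $A$, let $b\le w\le a$. Then
\begin{enumerate}
\item[\textup{(i)}] $L\le f(\phi)+\e a$ throughout;
\item[\textup{(ii)}] $L\le -k(-\phi)+\e a$ until the first visit to $-A$;
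\item[\textup{(iii)}] $L\ge f(\phi)+\e b$ after the last visit to $-A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any nonvanishing solution $\psi$ of \eqref{free}, equation \eqref{L} gives
\[
\frac d{dt}\big(L-\psi(\phi)\big)=\frac{\sin\phi}{\psi}\,(v-\psi).
\]
Note also that $v=0$ whenever $\phi=-A$.

(i) Put $y=L-\e a-f$, so $y\le v-f$. Initially $v\le0$ and $y<0$. Wherever $y>0$ we have $v>f$, hence $\phi>-A$ and $\dot y\le0$. So $y$ cannot become positive.

(ii) Take the negative solution $\psi(\phi)=-k(-\phi)$ and put $y=L-\e a-\psi\le v-\psi$. Before the first visit, $y>0$ implies $\dot y\ge0$. A positive value would persist until that visit, where $y\le v-\psi=0$.

(iii) Put $y=L-\e b-f\ge v-f$. At the last visit $y\ge0$, and afterwards $y<0$ implies $\dot y\ge0$.
\end{proof}

Let $W_j,H_j,U_j$ correspond to the amplitude $A_j$, and define
\begin{gather*}
a_j:=\max_{[t_{j-1},t_j]}(-1)^{j+1}w,\qquad L_j:=(-1)^{j+1}L(t_j),\\
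R_j:=\max\Big\{a_j-W_j,\ \frac{L_j-mH_j}{\e}\Big\}.
\end{gather*}
Thus $R_j$ measures how far the spin of the body, or the momentum at the bottom, exceeds its value in our maneuver. Lemma \ref{speed}(i) gives $L_j\le H_j+\e a_j$, and Lemma \ref{speed}(ii) gives $L_{j-1}+\e a_j\ge U_j$. A maximum is at least the mean of its entries, so
\begin{equation}\label{R}
R_j\le a_j,\qquad 2\e R_j\ge\Delta(A_j)+L_j-L_{j-1}.
\end{equation}
The second lemma says that the excess has to be braked away. Let $B_j$ be the integral of $(\tau r)_-$ over the times in $[t_{j-1},t_{j+1}]$ at which $(-1)^j\tau>0$.

\begin{lemma}\label{catch}
$\sqrt{2mB_j/\e}\ \ge\ (R_j)_+-(R_{j+1})_-$.
\end{lemma}

\begin{proof}
Let $j$ be odd, and denote the right side by $D$. We may assume $D>0$, so that $R:=R_j\ge D$. We drop the index $j$ from $a,W,H$. First we find a time $t_*\in[t_{j-1},t_j]$ such that $w_*:=w(t_*)$ satisfies
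\begin{equation}\label{star}
w_*\ge R,\qquad L(t)\le mw_*-R\quad\text{for }t_*\le t\le t_j .
\end{equation}
If $R=a-W$, take a time at which $w=a$. Lemma \ref{speed}(i) gives $L\le W+\e a=ma-R$, as required.

Otherwise $R>a-W$ and $L(t_j)=mH+\e R$. Let $t'$ be the last time in the half-swing at which $\phi=p$. On $[t',t_j]$ put $y:=L-\e R-mh(\phi)$. Then $y(t_j)=0$, while $y(t')\le\e(a-W-R)<0$ by Lemma \ref{speed}(i). From \eqref{L} and \eqref{hold},
\[
m(v-h)=y+\e(R-r),\qquad \dot y=\frac{\sin\phi}{h}\,(v-h).
\]
Let $t_*$ be the last time in $[t',t_j]$ at which $r\ge R$, or $t'$ if there is none. On $(t_*,t_j]$ we have $r<R$, hence $\dot y\le y\sin\phi/(mh)$. Since $y(t_j)=0$, this forces $y\ge0$ on $[t_*,t_j]$. In particular $t_*\ne t'$, and so $r(t_*)\ge R$.

On $(t_*,t_j]$ we now have $v\ge h$, and therefore $\dot L\le-(ch+\sin\phi)\le0$. Hence $L\le L(t_*)\le mw_*-R$. Also $L(t_*)\ge\e R$, because $y(t_*)\ge0$, and so $w_*\ge R$. This proves \eqref{star}.

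On the next half-swing $\phi\ge0$ and $\frac d{dt}(L+c\phi)=-\sin\phi\le0$, so $L\le L(t_j)$ there. Consequently, on all of $[t_*,t_{j+1}]$,
\[
r=mw-L\ge D-m(w_*-w).
\]
During this interval $w$ reaches $-a_{j+1}$. By \eqref{R} and \eqref{star}, it drops by $w_*+a_{j+1}\ge R_j+R_{j+1}\ge D\ge D/m$. Therefore
\[
B_j\ge\e\int_{t_*}^{t_{j+1}}r_+(\dot w)_-\,dt\ge\e\int_0^{D/m}(D-mx)\,dx=\frac{\e D^2}{2m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Summing Lemma \ref{catch} and using \eqref{R}, we get
\[
\sum_{j=1}^n\sqrt{2mB_j/\e}\ \ge\ \sum_{j=1}^nR_j-(R_{n+1})_-\ \ge\ \frac1{2\e}\Big(\sum_{j=1}^n\Delta(A_j)+L_n-L_0\Big)-(R_{n+1})_- .
\]
The boundary terms are bounded because $v,w$ are bounded and $W_j\le2$. The sets of times that define the $B_j$ are disjoint up to endpoints, since neighboring indices use opposite signs of $\tau$. The Cauchy--Schwarz inequality now gives \eqref{main}.

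By Lemma \ref{curves}(c), if $\Delta(\Phi)>0$ then $\Delta(A)\ge\Delta(\Phi)$ for all $A\ge\Phi$. Dividing \eqref{main} by $n$ gives the bound on $B_*$. If $\Delta_0\ge0$, then $\Delta$ is positive and increasing on $(0,\pi)$. For a brake-free motion $\sum\Delta(A_j)\le C$, so $A_j\to0$.
\end{proof}

\section{Imposing an efficient limit cycle}

The maneuver contains an impulse, and nothing so far makes it stable. We now smooth it, adjust it to the desired amplitude, and stabilize it. When the deficit is positive, we spin the body faster than $W$ and brake the excess at $\phi=p$.

\begin{theorem}\label{upper}
Let $0<\Phi<\pi$, $\Delta=\Delta(\Phi)$ and $\delta>0$. There is a smooth static feedback $\tau(\phi,\theta,v,w)$ with a locally exponentially stable limit cycle, on which $\theta$ is periodic and $\phi$ moves monotonically from $-\Phi$ to $\Phi$ and back. Moreover:
\begin{enumerate}
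\item[\textup{(a)}] if $\Delta<0$, then $\tau r\ge0$ in every state;
\item[\textup{(b)}] if $\Delta\ge0$, the cycle has $B\le K\Delta^2/(8\e m)+\delta$, where $K=4$ in general and $K=1+c^2$ for $c\le1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
All curves below correspond to $A=\Phi$.
\smallskip

\emph{Step 1: the excess spin.} For $R\ge0$ let $h_R$ solve the equation in \eqref{hold} with $h_R(p)=W+\e R/m$. Then $h_R\ge h\ge H$ and $m(h_R-h)'=(h_R-h)\sin\phi/(hh_R)$. Integrating, we get
\begin{equation}\label{gain}
mh_R(0)+\e(W+R)-U\ge\e R(1+\lambda)-\Delta,\qquad \lambda:=\exp\Big(-\frac{1-\cos p}{H^2}\Big).
\end{equation}
In case (a) take $R=0$. In case (b) take $R$ slightly above $\Delta/(\e(1+\lambda))$. In both cases the right side of \eqref{gain} is positive.

In case (b), $\e R^2/(2m)$ is as close as we wish to $\frac4{(1+\lambda)^2}\cdot\frac{\Delta^2}{8\e m}$. The first factor is at most $\min(4,1/\lambda)$. If $c\le1/4$, then $|\sin p|=cW\le1/2$, so $|p|\le\frac\pi3cW$. It follows that $H\ge W-c|p|\ge0.93\,W$ and $1-\cos p\le0.54\,c^2W^2$, whence $1/\lambda\le e^{0.63c^2}\le1+c^2$. For the estimate in (b) it is thus enough to construct cycles with $B\le\e R^2/(2m)+o(1)$.
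\smallskip

\emph{Step 2: a smooth maneuver.} Let $\eta>0$ be small. Put $\bar a:=W-3\eta$ in case (a) and $\bar a:=W+R$ in case (b). For $a\in[0,\bar a]$, start at $\phi=-\Phi$ with $v=0$, $w=a$, and coast to $p$.

On $[p,\eta]$ we use $\phi$ as the independent variable and prescribe a nonincreasing $w(\phi)$. Then
\[
L'=-c-\sin\phi/v,\qquad v'=L'-\e w'.
\]
Extend $f$ slightly past $0$. By comparison $v\ge f\ge v_0>0$, with $v_0$ independent of $\eta$ and $a$. By Lemma \ref{curves}(a), $0\le-L'\le2$ for small $\eta$.

Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'(1/2)>0$. We imitate holding by the auxiliary motion, marked with tildes, that solves
\[
\tilde w'=-\frac1\eta\,\chi\Big(\frac{\phi-p}\eta\Big)\chi\Big(2+\frac{\tilde r}\eta\Big),\qquad \tilde w(p)=a,\quad\tilde v(p)=W .
\]
The derivative $\tilde r'=m\tilde w'-\tilde L'$ is at most $2$ everywhere. It is nonnegative where $\tilde r\le-2\eta$. It is at most $2-1/\eta$ where $\tilde r\ge-\eta$ and $\phi\ge p+\eta$. Hence, with $C$ independent of $a$ and $\eta$,
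\begin{equation}\label{rt}
\tilde r\ge\min(a-W,-2\eta)\ \text{ on }[p,\eta],\qquad \tilde r\le-\eta\ \text{ on }[p+C\eta,\eta].
\end{equation}
In case (a) we have $\tilde r(p)\le-3\eta$, so the second inequality holds on all of $[p,\eta]$. Also $\tilde w\ge0$, because $\tilde w$ decreases only where $\tilde w>\tilde v-2\eta>0$.

The kick is added by setting
\[
w:=(\tilde w+a)\Big(1-\chi\Big(\frac12+\frac\phi{2\eta}\Big)\Big)-a .
\]
This function is nonincreasing, satisfies $w\le\tilde w$, and joins the constants $a$ and $-a$ smoothly. It equals $\tilde w$ for $\phi\le-\eta$, so
\[
|L-\tilde L|\le\int_{-\eta}^\eta\frac{|\sin\phi|}{v_0}\,d\phi\le\frac{\eta^2}{v_0},\qquad r\le\tilde r+\frac{\eta^2}{v_0}.
\]
For small $\eta$ it follows that $r<0$ on $[p+C\eta,\eta]$, and on all of $[p,\eta]$ in case (a). Since $\tau=\e vw'\le0$, braking occurs only where $r>0$, and its amount is
\begin{equation}\label{brk}
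-\e\int_p^\eta r_+w'\,d\phi=-\frac\e m\int_p^\eta r_+(r'+L')\,d\phi=\frac{\e}{2m}(a-W)_+^2+O(\eta)\le\frac{\e R^2}{2m}+O(\eta).
\end{equation}

\emph{Step 3: closing the cycle.} The mismatch $v(\eta)-k(\eta)$ depends continuously on $a$. For $a=0$ we have $w\equiv0$, and the mismatch tends to $f(0)-U<0$ as $\eta\to0$.

For $a=\bar a$, \eqref{rt} gives $|\tilde r|\le3\eta$ outside an interval of length $C\eta$. So $\tilde v=\tilde L/m+O(\eta)$ there, while $\tilde L(p)\to mh_R(p)$ and $\tilde L'$ is bounded. By Gronwall's inequality, $\tilde L(\eta)\to mh_R(0)$. Since $v(\eta)=L(\eta)+\e\bar a$, the mismatch tends to the left side of \eqref{gain}, which is positive.

Thus for small $\eta$ the mismatch vanishes at some $a\in(0,\bar a)$. The swing then coasts to $\phi=\Phi$, arriving with $v=0$ and $w=-a$. Continue by reversing all signs. The resulting motion is smooth and periodic. This includes $\theta$, because $r$ changes sign after each half-period. The orbit is embedded, since its projection to the $(\phi,v)$ plane is a regular simple closed curve. By \eqref{brk} it has the required braking.

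Denote its period by $T$ and its torque by $\tau_*$. Let $t=0$ be the forward passage through $\phi=0$. As $a>0$, both $\tau_*$ and $r$ are negative on some interval $J=[-d,d]$.
\smallskip

\emph{Step 4: stabilization.} We will modify the torque only on $J$, where its sign has room to spare. Put $q:=m\phi+\e\theta$ and $\ell:=L+c\phi$. In the coordinates $(q,\ell,\phi,v)$ the system is
\[
\dot q=\ell-c\phi,\quad \dot\ell=-\sin\phi,\quad \dot\phi=v,\quad \dot v=-cv-\sin\phi-\tau .
\]
The adjoint of its linearization along the cycle is
\[
\dot\xi_1=0,\quad \dot\xi_2=-\xi_1,\quad \dot\xi_3=c\xi_1+(\xi_2+\xi_4)\cos\phi,\quad \dot\xi_4=c\xi_4-\xi_3 .
\]
If $\xi_4\equiv0$ on $J$, then $\xi_3\equiv0$ and $c\xi_1+\xi_2\cos\phi\equiv0$. Differentiating at $t=0$ gives $\xi_1=0$, and then $\xi_2=0$. So the linearization is controllable on $J$.

Choose tubular coordinates $(\sigma,\zeta)\in(\mathbb R/T\mathbb Z)\times\mathbb R^3$ in which the cycle is $\sigma=t$, $\zeta=0$, and write $\tau=\tau_*(\sigma)+\mu$. To first order,
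\[
d\zeta/d\sigma=\mathcal A(\sigma)\zeta+\mathbf b(\sigma)\mu .
\]
Up to a linear feedback this is a quotient of the full linearization, so it is also controllable on $J$. We apply the usual Gramian construction. Let $\Psi$ be the fundamental matrix of $\mathcal A$ with $\Psi(-d)=I$, and let $\mathbf e:=\Psi^{-1}\mathbf b$. Take a smooth function $\rho$, positive inside $J$ and zero outside, and put $\Gamma(\sigma):=\int_\sigma^d\rho\,\mathbf e\mathbf e^T$. By controllability, $\Gamma(-d)$ is positive definite. For $\nu>0$ set
\[
\mu:=-\rho\,\mathbf e^T(\Gamma+\nu I)^{-1}\Psi^{-1}\zeta
\]
on $J$, and $\mu:=0$ on the rest of the period. On $J$ the linearized closed loop has the fundamental matrix $\Psi(\Gamma+\nu I)$. Its monodromy matrix is therefore $\nu\Psi(T-d)(\Gamma(-d)+\nu I)^{-1}$, which is a contraction for small $\nu$. This matrix is the derivative of the Poincar\'e map, so the cycle is locally exponentially stable.

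Fix such a $\nu$. In case (a), $r$ does not vanish on the compact support of $\tau_*$, and $\tau_*r\ge0$. Also $\tau_*<0$ on $J$. Hence $\tau r\ge0$ in a sufficiently thin tube around the cycle. In both cases, we finally multiply $\tau$ by a smooth nonnegative cutoff that is supported in a thin tube and equals $1$ near the cycle.
\end{proof}

\begin{corollary*}
For $0<c<2$, $\e>0$ and $0<\Phi<\pi$, with $K$ as in Theorem \ref{upper},
\begin{equation}\label{two}
\frac{\Delta(\Phi)_+^2}{8\e(1+\e)}\le B_*(\Phi)\le K\,\frac{\Delta(\Phi)_+^2}{8\e(1+\e)} .
\end{equation}
A brake-free swinging motion whose amplitudes do not tend to zero exists if and only if $\Delta_0<0$.
\end{corollary*}

\begin{remark}
By \eqref{D0}, $\Delta_0$ increases with $c$ and equals $\frac\pi2c-2\e+O(c^2)$. For small $\e$, braking can therefore be avoided up to $c\sim4\e/\pi$. The harmonic limit \eqref{harm} is $c\sim\e/2$. In this limit the harmonic steady states of \cite{KJ} can be improved by the factor $8/\pi$, and no further.
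\end{remark}

\begin{remark}
The balanced swing simulated in \cite{KJ} has $I_1=443.75$, $I_2=56.7$ and $\omega=1.98$ in SI units. Its harmonic limit is $\alpha\approx54$, whereas $\Delta_0=0$ at $\alpha\approx128$. The largest damping used there is $\alpha=100$, or $c\approx0.114$. For this value and $A=\pi/2$, integrating \eqref{free} with the bounds of Lemma \ref{curves}(b) gives $U<1.56$ and $f(0)>1.27$. Hence $\Delta\le U-(1+2\e)f(0)<0$, and that swing can be kept going up to the horizontal without braking.
\end{remark}

\section{Least work for light damping}

The total work also pays for friction at the pivot, which a swinger might try to reduce by slowing the swing down. When $c$ and $\e$ are small, this gains nothing to leading order. Define
\[
V:=2\sin\frac\Phi2,\qquad S:=\int_{-\Phi}^{\Phi}\sqrt{2(\cos\phi-\cos\Phi)}\,d\phi,\qquad \kappa:=\frac{cS}{2\e V^2}.
\]
Here $V$ is the top speed of a frictionless swing, and $cS$ is the friction loss along its path.

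\begin{theorem}\label{total}
Fix $\Phi\in(0,\pi)$. As $c,\e\to0$, uniformly in their ratio,
\[
P_*(\Phi)=\big(1+O(c+\e)\big)\,cS\Big(1+\frac{(\kappa-1)_+^2}{4\kappa}\Big).
\]
\end{theorem}

\begin{proof}
Assume $c\le1/4$ and $\e\le1/2$. The constants $C$, and those in $O(\cdot)$, depend only on $\Phi$.

On the cycles of Theorem \ref{upper}, \eqref{E} gives $P=B+c\int_{-\Phi}^\Phi v\,d\phi$. Outside $[p,\eta]$ we have $v=s+O(c)$ by Lemma \ref{curves}(b). Taking $\eta\le c$, this interval has length $O(c)$. On it $v$ is bounded, because $v'\ge-2$ and $v(\eta)=k(\eta)$. Hence
\begin{equation}\label{Pup}
P_*\le cS+O(c^2)+(1+c^2)\frac{\Delta_+^2}{8\e m}.
\end{equation}

Now take any motion of amplitude at least $\Phi$ with $P<\infty$. Let $o_j$ be the oscillation $\max w-\min w$ on the $j$-th half-swing. Lemma \ref{speed}(ii),(iii) and Lemma \ref{curves}(b) give $|v|\ge s-c\pi-\e o_j$, both on the way out to the amplitude $A_j$ and on the way back. As $s$ increases with the amplitude,
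\begin{equation}\label{fr}
\int_{t_{j-1}}^{t_j}v^2\,dt\ge S-2\pi(c\pi+\e o_j).
\end{equation}

Next we show that large $o_j$ are costly. For odd $j\ge3$, the quantity $L+c\phi$ is nondecreasing on the half-swing and $\phi\le0$. Together with Lemma \ref{speed}(i), this gives
\[
-2-\e a_{j-1}\le L(t_{j-1})\le L\le2+\e a_j .
\]
So the range of $L$ has length at most $4+\e(o_{j-1}+o_j)$, and the same holds for even $j$. Meanwhile $mw$ sweeps an interval of length $mo_j$. The part of it outside the range of $L$ consists of at most two intervals, of total length at least $o_j-\e o_{j-1}-4$. Since $r=mw-L$,
\[
Q_j:=\int_{t_{j-1}}^{t_j}|\tau r|\,dt\ge\frac{\e}{4m}\,(o_j-\e o_{j-1}-4)_+^2 .
\]
Average over $j\le n$, along a sequence of $n$ that realizes $P$. By \eqref{E}, the limiting mean of $Q_j$ is at most $2P$. By Cauchy--Schwarz, that of $o_j$ is at most $C(1+\sqrt{P/\e})$. Now \eqref{E} and \eqref{fr} give
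\[
P\ge B+cS-Cc\big(c+\e+\sqrt{\e P}\big).
\]
Using $2\sqrt{\e P}\le\e+P$, Theorem \ref{lower} and \eqref{Pup}, we obtain
\begin{equation}\label{Pas}
P_*=\big(1+O(c+\e)\big)\Big(cS+\frac{\Delta_+^2}{8\e}\Big).
\end{equation}

It remains to expand $\Delta$. Both $U$ and $f(0)$ equal $V+O(c)$, and integrating \eqref{free} gives $U^2-f(0)^2=2cS+O(c^2)$. Also $f(0)\le H\le W\le f(0)+c|p|=f(0)+O(c^2)$. Therefore
\[
\Delta=\frac{cS}V-2\e V+O\big(c(c+\e)\big)=2\e V(\kappa-1)+O\big(c(c+\e)\big).
\]
The positive parts of $\Delta$ and of $2\e V(\kappa-1)$ are both $O(c)$, so
\[
\frac{\Delta_+^2}{8\e}=cS\,\frac{(\kappa-1)_+^2}{4\kappa}+O\big((c+\e)\,c\kappa\big).
\]
Since $1+(\kappa-1)_+^2/(4\kappa)\ge\kappa/4$, the last error is absorbed into the relative error in \eqref{Pas}.
\end{proof}

\begin{remark}
To leading order, for $\kappa\le1$ all of the work can go into overcoming friction. For $\kappa>1$, the fraction of the least work that does so is $4\kappa/(1+\kappa)^2$. For large $\kappa$ the least work grows quadratically with the damping, although the friction loss grows only linearly.
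\end{remark}

\section{Conclusions}

For the underdamped balanced swing, the sign of the deficit \eqref{def} decides whether an amplitude can be sustained without braking. Its square determines the unavoidable braking up to the factor $K$ in \eqref{two}. Memory, time dependence and irregular motion cannot beat the lower bound, and regular limit cycles of smooth static feedback approach the upper one. We did not determine $B_*$ exactly for $\Delta>0$, nor whether the infimum $B_*=0$ is attained when $\Delta=0$.

\subsection{Constraints and transients}

Theorem \ref{lower} remains valid under any limits on the torque or the body angle, but it may then cease to be sharp. Our cycles use short, strong kicks, and the range of $\theta$ on them is not prescribed. Their stability is only local. The least work needed to pump the swing up from near rest is a separate problem.

\subsection{Unbalanced swing and human swinging}

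Our nearly optimal cycles apply no torque at the turning points and do their work near the bottom. This is not what one sees on playgrounds, which suggests that the range of the joints matters more to human swingers than mechanical work does. In addition, an unbalanced body stores energy in gravity, and tendons store it elastically. Either can reverse the spin without loss, and our bounds do not cover them. It would be interesting to know how much imbalance is needed to cancel a given deficit.

\end{document}
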